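# Tracking Moving Convex Constraints in Hadamard Spaces: A Curvature-free Method in Dimension Two and a Counterexample in Dimension Three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A point has to visit closed convex sets that are revealed one at a time, as the constraint sets of a quasi-equilibrium problem are revealed to an iterative method. In $\mathbb R^n$ this can be done along a path at most $n$ times as long as the best path chosen with hindsight. We prove that a guarantee depending only on $n$ holds in all Hadamard spaces of dimension at most $n$ if and only if $n\le 2$. In dimension at most two, a proximal method achieves an absolute constant, without local compactness or a lower curvature bound. In dimension three we construct a compact Hadamard space, which is not a manifold, and a random decreasing sequence of convex sets along which every method travels an infinite distance almost surely. We apply both results to quasi-equilibrium problems whose frozen subproblems have closed convex solution sets with a common point. In dimension at most two, the best residual after $m$ subproblems is $O(1/m)$. In our three-dimensional space, no deterministic method that learns the constraints by evaluating them has this guarantee.

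**Keywords:** Convex body chasing, Hadamard space, Multivalued mapping, Quasi-equilibrium problem, Steiner point.

**2020 Mathematics subject classification:** 53C23, 68W27, 90C33.

## 1. INTRODUCTION

Let $(X,d)$ be a metric space in which any two points $x,y$ are joined by a segment $[x,y]$, that is, by an isometric image of an interval.

**Definition 1.1.** The space $X$ is an *Hadamard space* if it is complete and the midpoint $p$ of every segment $[x,y]$ satisfies
$$d^2(p,z)\le \tfrac12d^2(x,z)+\tfrac12d^2(y,z)-\tfrac14d^2(x,y),\qquad z\in X .$$

Segments in an Hadamard space are unique, and convexity of sets and functions refers to them. We write $P_A$ for the projection onto a nonempty closed convex set $A$, and $d(A,B)=\inf\{d(a,b):a\in A,\ b\in B\}$.

Given three points $y_i$ and weights $\lambda_i\ge0$ with sum $1$, two successive interpolations along segments give a point $y$ such that $\varphi(y)\le\sum\lambda_i\varphi(y_i)$ for every convex function $\varphi$. We call $y$ a *convex combination* of the $y_i$. The Euclidean comparison angle at $x$ of a triangle $xyz$ is denoted by $\tilde\angle_x(y,z)$.

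**Lemma 1.2** ([3, 5]). *Let $A$ be a nonempty closed convex subset of an Hadamard space $X$.*

*i) The function $d(\cdot,A)$ is convex, $P_A$ is nonexpansive, and $d^2(x,y)\ge d^2(x,A)+d^2(P_Ax,y)$ for $x\in X$ and $y\in A$.*

*ii) A family of bounded closed convex sets with the finite intersection property has a common point. In particular, a continuous convex function with bounded sublevel sets attains its minimum on $A$.*

*iii) The angle $\tilde\angle_x(y,z)$ does not increase as $y$ and $z$ slide towards $x$, and its limit is denoted by $\angle_x(y,z)$. For either of these two angles $\alpha$, we have $d(y,z)\ge d(x,y)-d(x,z)\cos\alpha$.*

*iv) A path that is locally a segment is a segment.*

**Lemma 1.3** (Reshetnyak; [5], Theorem II.11.1). *Gluing two Hadamard spaces along isometric nonempty closed convex subsets gives an Hadamard space, in which both are closed and convex.*

By $\dim X$ we mean the supremum of the covering dimensions of the compact subsets of $X$. It equals the geometric dimension of Kleiner [11]. Theorem 1.1 of [10] and Lemma 1.2(ii) give the following form of Helly's theorem.

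**Lemma 1.4.** *Consider a family of bounded closed convex sets in an Hadamard space of dimension at most two. If every subfamily of at most three sets has a common point, then so does the whole family.*

Let $C\subset X$ be nonempty, closed and convex, let $K:C\to2^C$ have nonempty closed convex values, and let $f:X\times X\to\mathbb R$. A solution of the quasi-equilibrium problem $\mathrm{QEP}(f,K)$ is a point $x\in K(x)$ with
$$f(x,y)\ge0,\qquad y\in K(x).\tag{1.1}$$
Mohammadi and Eskandani [13] approximate solutions by combining a projection onto the current constraint set with an extragradient step. Their assumptions include that $f$ is pseudo-monotone, that $K$ is quasi-nonexpansive, and that some fixed point of $K$ is an equilibrium on all of $C$. They obtain $\Delta$-convergence, and strong convergence for a Halpern variant. As is usual in this subject, the conclusions are the ones expected from linear spaces, and no lower curvature bound is needed.

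A method of this kind meets a new convex set at every step. We ask whether the ability to follow such sets economically also carries over from linear spaces.

**Definition 1.5.** Let $x_0\in X$, and let $C_1,C_2,\dots$ be nonempty closed convex sets. A *tracking method* chooses $x_t\in C_t$ knowing $X$, $x_0$ and $C_1,\dots,C_t$, but not the later sets. Put
$$\mathrm{OPT}_m=\inf\Big\{\sum_{t=1}^m d(y_{t-1},y_t):\ y_0=x_0,\ y_t\in C_t\Big\}.$$
The method is *$\Gamma$-competitive* if $\sum_{t=1}^m d(x_{t-1},x_t)\le\Gamma\,\mathrm{OPT}_m$ for all $x_0$, all sequences of sets and all $m$.

In linear spaces this is the convex body chasing problem of Friedman and Linial [9]. They solved it in the Euclidean plane, showed that $\Gamma\ge\sqrt n$ in $\mathbb R^n$, and conjectured that a finite $\Gamma$ exists for every $n$. The conjecture was proved for decreasing sequences in [4] and in general in [7]. Bounds linear in $n$ were then obtained in [2, 15], with $\Gamma=n$ in [15]. They use the Steiner point, following its use for decreasing sequences in [6]. Lipschitz continuity of a selector of convex sets is not enough for this purpose [1].

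For decreasing sequences, the problem is also related to the length of steepest descent curves. This length was bounded in $\mathbb R^n$ in [12], and in Hadamard spaces under additional geometric assumptions in [14]. We know of no earlier competitive bound that covers all two-dimensional Hadamard spaces, and of no earlier finite-dimensional Hadamard space without a competitive method.

We show that the analogue of the Friedman–Linial conjecture for Hadamard spaces holds in dimension at most two and fails in dimension three. The failure occurs in a single compact space, for decreasing sequences, and also for randomized methods. The space is singular, and we do not settle the question for smooth Hadamard manifolds of dimension at least three.

The paper is organized as follows. In Section 2 we give a tracking method that is competitive, with an absolute constant, in every Hadamard space of dimension at most two. In Section 3 we construct the counterexample. In Section 4 we derive upper and lower residual bounds for quasi-equilibrium problems whose frozen subproblems have closed convex solution sets with a common point.

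## 2. A COMPETITIVE METHOD IN DIMENSION TWO

In this section $X$ is an Hadamard space with $\dim X\le2$. The following method uses the work function $W_t$, a standard tool for online problems that is also used in [2, 15].

**Initialization:** Take $x_0\in X$, and put $C_0=\{x_0\}$, $W_0(x_0)=0$ and $g_0=d(\cdot,x_0)$. Fix an absolute constant $\varepsilon\in(0,1/6]$, small enough for Lemma 2.4.

**Iterative Step:** Given $x_{t-1}$ and $C_t$, define
$$W_t(y)=\inf\Big\{\sum_{i=1}^t d(y_{i-1},y_i):\ y_i\in C_i\ (0\le i\le t),\ y_t=y\Big\},\qquad y\in C_t,\tag{2.1}$$
$$g_t(x)=\sup_{y\in C_t}\{d(x,y)-2W_t(y)\},\qquad x\in X,\tag{2.2}$$
$$x_t\in\operatorname{argmin}_{x\in C_t}\{g_t(x)+\varepsilon^2d(x_{t-1},x)\}.\tag{2.3}$$

Since $W_t(y)\ge d(x_0,y)$, the function $g_t$ is finite. It is convex and $1$-Lipschitz, and its sublevel sets are bounded. Hence $x_t$ exists. We write
$$\ell_t=d(x_{t-1},x_t),\qquad R_t=g_t(x_t),\qquad \delta_t=R_{t-1}-R_t,$$
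$$E_t=\varepsilon\ell_t+\varepsilon^{-4}\delta_t,\qquad E_{s,t}=\sum_{s<i\le t}E_i .$$
In this section, the constants implicit in $O(\cdot)$ are absolute and independent of $\varepsilon$.

**Lemma 2.1.** *The following hold for $t\ge1$.*

*i) If $0\le s<t$, $y\in C_t$ and $x\in X$, then $d(x,y)-2W_t(y)\le g_s(x)-d(y,C_s)$. In particular, $g_t\le g_s$.*

*ii) $g_t(x)\ge R_t-\varepsilon^2d(x_t,x)$ for all $x\in X$.*

*iii) $\delta_t\ge0$, and $d(p,C_t)\ge d(p,x_t)-\varepsilon^{-2}\delta_t$ for all $p\in[x_{t-1},x_t]$.*

*Proof.* A path admitted in (2.1) has length $\Lambda\ge W_s(y_s)+d(y_s,y)$. Therefore
$$d(x,y)-2\Lambda\le d(x,y_s)-2W_s(y_s)-d(y_s,y),$$
which gives (i).

By Lemma 1.2(i), $g_t(P_{C_t}x)\le g_t(x)$ and $d(x_t,P_{C_t}x)\le d(x_t,x)$. Comparing $x_t$ with $P_{C_t}x$ in (2.3) gives (ii). Comparing it with $P_{C_t}x_{t-1}$ gives
$$R_t+\varepsilon^2\ell_t\le R_{t-1}+\varepsilon^2d(x_{t-1},C_t).$$
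Thus $\delta_t\ge\varepsilon^2(\ell_t-d(x_{t-1},C_t))\ge0$, and (iii) follows from the triangle inequality. $\square$

The next lemma is the only place where the dimension is used. It says that a triangle on which a function like $g_t$ is almost constant is almost a tripod.

**Lemma 2.2.** *Let $g=\sup_{a\in A}\{d(\cdot,a)-\omega(a)\}$ be finite, where $A\subset X$ and $\omega:A\to\mathbb R$. Let $\kappa>0$, $\delta\ge0$ and $R\in\mathbb R$. Suppose that $x,v,z\in X$ satisfy $\ell:=d(x,v)>0$ and*
$$g\ge R-\kappa d(x,\cdot),\quad g(x)\le R,\quad g(v)\le R+\delta,\quad g(z)\le R+\kappa d(x,z).$$
*Then some $p\in[x,v]$ is within $270(\kappa\ell+\delta)$ of both $[x,z]$ and $[v,z]$.*

*Proof.* Put $\eta=3\kappa\ell+\delta$. If $\ell\le36\eta$, take $p=x$. Assume that $\ell>36\eta$, and let $z'\in[x,z]$ be at distance $\min\{3\ell,d(x,z)\}$ from $x$. The closed convex set
$$Q=\{y:\ d(x,y)\le3\ell,\ g(y)\le R+\eta\}$$
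contains $x,v,z'$, and $|g-R|\le\eta$ on $Q$.

Put $\gamma_a=d(\cdot,a)-\omega(a)-R$. The sets $\{y\in Q:\gamma_a(y)\le-2\eta\}$, $a\in A$, have no common point. By Lemma 1.4, the same is true for three indices $a_1,a_2,a_3$, not necessarily distinct.

One of these indices, say $a$, satisfies $\gamma_a>-8\eta$ on $Q$. Otherwise choose $y_i\in Q$ with $\gamma_{a_i}(y_i)\le-8\eta$. At a convex combination of the $y_i$ with equal weights, each $\gamma_{a_i}$ is at most $(-8\eta+2\eta)/3=-2\eta$, a contradiction. It follows that
$$d(a,Q)\le d(y,a)\le d(a,Q)+9\eta,\qquad y\in Q.$$

For each side $I$ of the triangle $xvz'$, consider the bounded closed convex set
$$Q_I=\{y\in X:\ d(y,I)+d(y,a)\le d(a,Q)+9\eta\}.$$
It contains both $I$ and $a$. Hence any three of the four sets $Q,Q_I$ meet, either at a vertex or at $a$. By Lemma 1.4 all four meet, and a common point is within $9\eta$ of every side. We obtain $p\in[x,v]$, $p_1\in[x,z']$ and $p_2\in[v,z']$ with mutual distances at most $18\eta$.

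If $z'=z$, we are done. Otherwise $d(v,z')\ge2\ell$ and $d(v,p_2)\le3\ell/2$. The convex function $\chi=d(\cdot,[v,z])$ vanishes at $v$ and $z$, so
$$\chi(p_2)\le\tfrac34\chi(z')\le\tfrac34\chi(p_1).$$
Since $\chi(p_1)\le\chi(p_2)+18\eta$, we get $\chi(p_1)\le72\eta$ and $\chi(p)\le90\eta$. $\square$

We next show that the iterates almost satisfy the earlier constraints.

**Lemma 2.3.** *For $0\le s\le t$, we have $d(x_t,C_s)=O(E_{s,t})$.*

*Proof.* Put $\phi=d(\cdot,C_s)$. We prove that, for $t>s$,
$$\phi(x_t)\le\max\{\phi(x_{t-1}),E_{s,t}\}+O(E_t).\tag{2.4}$$
Since $\phi(x_s)=0$, iteration of (2.4) gives the lemma. We may assume that $\ell_t>0$, so that $\rho:=E_{s,t}>0$. Note that $d(x_s,x_t)\le\rho/\varepsilon$ and $R_s-R_t\le\varepsilon\rho$.

For $y\in C_t$ put $\gamma_y=d(\cdot,y)-2W_t(y)-R_t$. By Lemma 2.1(i),
$$\gamma_y(x_t)\le0,\qquad\gamma_y(x_s)\le\varepsilon\rho-\phi(y).\tag{2.5}$$
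Take $x\ne x_t$, and put $\xi=d(x_t,x)$. For a small $\lambda>0$, let $\lambda'=2\lambda\xi/\rho$. Let $x'$ be a convex combination of $x_t,x,x_s$ with weights $1-\lambda-\lambda',\lambda,\lambda'$. Then $d(x_t,x')\le3\lambda\xi/\varepsilon$.

By Lemma 2.1(ii), some $y\in C_t$ satisfies $\gamma_y(x')\ge-4\varepsilon\lambda\xi$. Convexity and (2.5) now give
$$\gamma_y(x)\ge-6\varepsilon\xi+2\xi\,\phi(y)/\rho.\tag{2.6}$$
We also have $\gamma_y(x)\le\xi$. Since $\varepsilon\le1/6$, this forces $\phi(y)\le\rho$.

Consequently the closed convex set $A=\{y\in C_t:\phi(y)\le\rho\}$ is nonempty. By (2.6) and continuity, the function $g=\sup_{y\in A}\{d(\cdot,y)-2W_t(y)\}$ satisfies
$$R_t-6\varepsilon\,d(x_t,\cdot)\le g\le g_t .$$
Let $z=P_Ax_t$. Then $g(z)\le g(x_t)\le R_t$ and $g(x_{t-1})\le R_t+\delta_t$. By Lemma 2.2, some $p\in[x_{t-1},x_t]$ is within $O(E_t)$ of both $[x_t,z]$ and $[x_{t-1},z]$.

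The first of these segments lies in $C_t$, so $d(p,x_t)=O(E_t)$ by Lemma 2.1(iii). On the second, $\phi\le\max\{\phi(x_{t-1}),\rho\}$. This proves (2.4). $\square$

The last lemma shows that, as long as $R_t$ decreases slowly, the iterates move steadily away from their starting point.

**Lemma 2.4.** *Let $\varepsilon$ be sufficiently small, and let $0\le r<u$. Suppose that*
$$R_r-R_t\le\varepsilon^2d(x_r,x_t)\qquad\text{for all } r<t<u.\tag{2.7}$$
*Then*
$$\sum_{r<t\le u}\ell_t\le50\,d(x_r,x_u)+O(\varepsilon^{-4})(R_r-R_u).$$

*Proof.* Put $\psi=d(x_r,\cdot)$. Call an index $t$ with $r<t<u$ *paid* if $\delta_t\ge\varepsilon^4\ell_t$. In that case $\ell_t\le E_t$.

Suppose that $t$ is not paid. Since $g_t(x_r)\le R_r$, condition (2.7) allows us to apply Lemma 2.2 to $g_t$, with $(x,v,z)=(x_t,x_{t-1},x_r)$ and $\kappa=\varepsilon^2$. We obtain $p_t\in[x_{t-1},x_t]$ within $O(\varepsilon^2\ell_t)$ of both $[x_r,x_{t-1}]$ and $[x_r,x_t]$. Hence
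$$\psi(x_i)\ge\psi(p_t)+d(p_t,x_i)-O(E_t),\qquad i=t-1,t .$$
Call $t$ *rising* if $d(p_t,x_t)\ge\ell_t/3$, and *falling* otherwise. Then
$$\psi(x_t)\ge\psi(p_t)+\ell_t/3-O(E_t)\qquad\text{if $t$ is rising},\tag{2.8}$$
$$\psi(x_t)\le\psi(x_{t-1})-\ell_t/3+O(E_t)\qquad\text{if $t$ is falling}.\tag{2.9}$$

We claim that every rising index $s$ satisfies
$$\psi(y)\ge\psi(x_s)-O(\varepsilon)\big(\ell_s+d(x_s,y)\big),\qquad y\in C_s.\tag{2.10}$$
This is clear if $d(x_s,y)\le\varepsilon\ell_s$. Otherwise take $y'\in[x_s,y]$ at distance $\varepsilon\ell_s$ from $x_s$, and take $p'\in[x_s,x_r]$ within $O(\varepsilon^2\ell_s)$ of $p_s$. For small $\varepsilon$ we have $\xi:=d(x_s,p')\ge\ell_s/4$. Lemma 2.1(iii) gives
$$d(p',y')\ge d(p',C_s)\ge\xi-O(\varepsilon^2\ell_s).$$
Therefore
$$\cos\tilde\angle_{x_s}(x_r,y)\le\cos\tilde\angle_{x_s}(p',y')=\frac{\xi^2+\varepsilon^2\ell_s^2-d^2(p',y')}{2\xi\varepsilon\ell_s}\le O(\varepsilon),$$
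and (2.10) follows from Lemma 1.2(iii).

Let $s$ be rising, let $t>s$, and let $p\in[x_{t-1},x_t]$. By Lemma 2.3 and convexity, $d(p,C_s)=O(E_{s,t})$. Also $d(x_s,P_{C_s}p)\le\sum_{s<i\le t}\ell_i$. Applying (2.10) to $P_{C_s}p$, we obtain
$$\psi(p)\ge\psi(x_s)-O(E_{s-1,t}).\tag{2.11}$$

Let $\Lambda^+$ and $\Lambda^-$ be the sums of $\ell_t$ over the rising and the falling indices, respectively. For each pair $s<t$ of consecutive rising indices, use (2.11) with $p=p_t$. For the last rising index, use it with $p=x_u$. Add these inequalities to the inequalities (2.8). Each $E_i$ occurs a bounded number of times, and $\psi\ge0$, so
$$\Lambda^+\le3\psi(x_u)+O(E_{r,u}).$$
This also holds trivially if no index is rising. From (2.9) we get
$$0\le\psi(x_{u-1})\le\Lambda^+-\Lambda^-/3+O(E_{r,u}).$$
Thus $\sum_{r<t<u}\ell_t\le12\psi(x_u)+O(E_{r,u})$. Since $\ell_u\le\sum_{r<t<u}\ell_t+\psi(x_u)$, we conclude that
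$$\sum_{r<t\le u}\ell_t\le25\,\psi(x_u)+O(\varepsilon)\sum_{r<t\le u}\ell_t+O(\varepsilon^{-4})(R_r-R_u).$$
Choose $\varepsilon$ so that the coefficient $O(\varepsilon)$ is at most $1/2$. $\square$

**Theorem 2.5.** *There is an absolute constant $\Gamma$ such that the method (2.1)–(2.3) is $\Gamma$-competitive in every Hadamard space of dimension at most two.*

*Proof.* Take a path admitted in the definition of $\mathrm{OPT}_m$, with length $\Lambda$ and endpoint $y$. For $0\le t\le m$,
$$d(x_t,y)-2\Lambda\le g_m(x_t)\le R_t\le R_0=0 .$$
Hence $R_0-R_m\le2\Lambda$, and $d(x_s,x_t)\le4\Lambda$ for all $s,t\le m$.

Define $0=r_0<\dots<r_k=m$ as follows. Given $r_i<m$, let $r_{i+1}$ be the first $t\in(r_i,m]$ with $R_{r_i}-R_t>\varepsilon^2d(x_{r_i},x_t)$, or let $r_{i+1}=m$ if there is no such $t$.

Lemma 2.4 applies to each pair $r_i<r_{i+1}$. For every pair except possibly the last, $d(x_{r_i},x_{r_{i+1}})\le\varepsilon^{-2}(R_{r_i}-R_{r_{i+1}})$. Summing, we obtain
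$$\sum_{t=1}^m\ell_t\le200\Lambda+O(\varepsilon^{-4})(R_0-R_m)=O(\varepsilon^{-4})\Lambda .$$
Take the infimum over the paths. $\square$

## 3. A COUNTEREXAMPLE IN DIMENSION THREE

We construct points indexed by binary words so that the convex hulls of sibling families stay apart, although all the points are close to the root.

Suppose that a configuration of radius $w$ forces a path of length $m$. An initial forced move of length $j$ in an orthogonal direction changes these numbers to $\sqrt{w^2+j^2}$ and $m+j$. This is the mechanism behind the lower bound $\sqrt n$ of [9], and it costs one dimension each time. To reuse the dimensions, we place a convex tree close to the configuration and make the next orthogonal move in a product with that tree only.

We write $|\tau|$ for the length of a binary word $\tau$, and $\tau\preceq\sigma$ if $\sigma$ begins with $\tau$. We call an Hadamard space *polyhedral* if it is a finite union of sets isometric to compact convex Euclidean polytopes of dimension at most three.

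Let $L=[b,c]$ be a segment, and let $A$ be a closed convex set. We say that $A$ has *tilt at most $\mu$ along $L$* if $c\in A$ and
$$d(z,A)\ge d(z,A\cap L)\cos\mu,\qquad z\in L.\tag{3.1}$$
Here $A\cap L$ has the form $[p,c]$. Since $d(\cdot,A)$ is convex, it suffices to check (3.1) for $z\in[b,p]$ near $p$.

**Definition 3.1.** Let $m\ge0$ be an integer, and let $w\ge0$, $h>0$ and $0<\mu\le\pi/3$. A *frame of type $(m,w,h,\mu)$* consists of:

- a polyhedral Hadamard space $F$;
- a convex subset $T\subset F$ that is a finite metric tree, with a root $o$;
- segments $L_\sigma=[b_\sigma,c_\sigma]$ of length $h$, for $|\sigma|=m$;
- closed convex sets $A_\tau$, for $1\le|\tau|\le m$.

These are required to satisfy the following conditions.

F1: $T=\bigcup_\sigma[o,b_\sigma]$, and $d(o,b_\sigma)=w$ and $P_Tc_\sigma=b_\sigma$ for all $\sigma$.

F2: $A_\tau$ has tilt at most $\mu$ along $L_\sigma$ whenever $\tau\preceq\sigma$.

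F3: $d(A_{\tau0},A_{\tau1})\ge2$ whenever $0\le|\tau|<m$.

The segments $L_\sigma$ may overlap. A single segment of length $h$, with $T$ one of its endpoints, is a frame of type $(0,0,h,\mu)$.

**Lemma 3.2.** *Let $X$ be obtained from an Hadamard space $F$ by gluing finitely many Hadamard spaces $Y_i$ along segments $L_i\subset F$. Let $A\subset F$ and $U_i\subset Y_i$ be closed convex sets with $\emptyset\ne J_i:=A\cap L_i\subset U_i$, and let $0\le\mu<\pi/2$. Suppose that for all $i$, $z\in L_i$ and $y\in U_i$, the point $z^*=P_{J_i}z$ satisfies*
$$d(z,A)\ge d(z,z^*)\cos\mu,\qquad d(y,z)\ge d(y,z^*)+d(z,z^*)\sin\mu.\tag{3.2}$$
*Then $A^+=A\cup\bigcup_iU_i$ is closed and convex, and $P_F(A^+)=A$.*

*Proof.* By Lemma 1.2(i) and the first inequality in (3.2), $d(P_Az,z^*)\le d(z,z^*)\sin\mu$. Since $P_A$ is nonexpansive, points $z_1\in L_i$ and $z_2\in L_k$ satisfy
$$d(z_1^*,z_2^*)\le d(z_1,z_2)+\big(d(z_1,z_1^*)+d(z_2,z_2^*)\big)\sin\mu .$$
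For $y_1\in U_i$ and $y_2\in U_k$ with $i\neq k$, the distance $d(y_1,y_2)$ is the minimum of
$$d(y_1,z_1)+d(z_1,z_2)+d(z_2,y_2)$$
over such $z_1,z_2$. By the second inequality in (3.2), replacing $z_1,z_2$ with $z_1^*,z_2^*$ does not increase this sum. Hence $[y_1,y_2]\subset A^+$.

For $y_2\in A$, the same argument applies with $z_2=z_2^*=y_2$. Finally, (3.2) shows that $P_Fy=P_{L_i}y\in J_i$ for $y\in U_i$. $\square$

Since $P_F$ is nonexpansive, enlarging two sets in this way does not decrease the distance between them. We first use this to turn the segments of a frame away from its tree.

**Lemma 3.3.** *Let $(F',T',o',[b'_\sigma,c'_\sigma],A'_\tau)$ be a frame of type $(m',w',h',\mu')$, and let $0<\mu\le\pi/3-\mu'$. There are a polyhedral Hadamard space $G$ containing $F'$ as a convex subset, segments $[b'_\sigma,e_\sigma]\subset G$ of length $2h'$, and closed convex sets $B_\tau\subset G$ such that*

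*i) $d(e_\sigma,z)\ge2h'+d(b'_\sigma,z)\sin\mu$ for all $z\in T'$;*

*ii) $B_\tau$ has tilt at most $\mu+\mu'$ along $[b'_\sigma,e_\sigma]$ whenever $\tau\preceq\sigma$;*

*iii) $d(B_{\tau0},B_{\tau1})\ge2$ whenever $0\le|\tau|<m'$.*

*Proof.* Along each $[b'_\sigma,c'_\sigma]$, glue the Euclidean triangle with vertices
$$b'_\sigma=(0,0),\qquad c'_\sigma=(0,h'),\qquad e_\sigma=2h'(\sin\mu,\cos\mu).$$
Let $z\in T'$ and $s=d(b'_\sigma,z)$. By F1 and Lemma 1.2(i), every $x\in[b'_\sigma,c'_\sigma]$ satisfies $d(x,z)\ge|x-(-s,0)|$. Therefore
$$d(e_\sigma,z)\ge|e_\sigma-(-s,0)|\ge2h'+s\sin\mu,$$
which is (i).

For $\tau\preceq\sigma$, write $A'_\tau\cap[b'_\sigma,c'_\sigma]=[p,c'_\sigma]$. Let $U_\sigma$ be the part of the triangle where $\eta'\ge\eta'(p)$, with
$$\eta'(x)=\langle x,(-\sin\mu',\cos\mu')\rangle .$$
Every unit vector pointing from $p$ into $U_\sigma$ has second coordinate at least $\sin\mu'$. Together with F2, this gives (3.2) with $\mu'$ in place of $\mu$. By Lemma 3.2, the sets $B_\tau=A'_\tau\cup\bigcup_{\sigma\succeq\tau}U_\sigma$ are closed and convex, and they satisfy (iii).

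Along $[b'_\sigma,e_\sigma]$, the $1$-Lipschitz function $\eta'$ increases at rate $\cos(\mu+\mu')\ge1/2$. Hence $e_\sigma\in U_\sigma$, and $U_\sigma$ has tilt at most $\mu+\mu'$ along this segment.

If $p=b'_\sigma$, then $B_\tau$ contains the whole segment. Otherwise the segment enters $U_\sigma$ at a point outside $F'$, and $B_\tau$ coincides with $U_\sigma$ near that point. In both cases (ii) follows. $\square$

The next lemma is the main step.

**Lemma 3.4.** *Suppose that there are frames of types $(m,w,h,\mu)$ and $(m',w',h',\mu')$. Let $j\ge1$ be an integer, and put $v=\sqrt{w'^2+j^2}$. If $\mu+\mu'\le\pi/3$ and $h\ge v/\sin\mu$, then there is a frame of type*
$$\big(m+j+m',\ \ w+v\cos\mu,\ \ h+v\sin\mu+2h',\ \ \mu+\mu'\big).$$

*Proof.* We use the notation of Definition 3.1 for the first frame, and that of Lemma 3.3 for the second.

*Step 1: a block.* Put $H=v\cot\mu$. Let $D$ be the Euclidean trapezoid with vertices
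$$b=(0,0),\qquad b^+=(v\cos\mu,0),\qquad q=(v\cos\mu,\ h-H\cos\mu),\qquad c=(0,h).$$
The point $q$ lies strictly above $b^+$, because $h\ge v/\sin\mu>H\cos\mu$. The side $[q,c]$ has length $H$, and the angle of $D$ at $q$ is $\pi-\mu$.

Let $\Sigma$ be the binary tree with unit edges whose vertices are the words of length at most $j$. Its root is the empty word $\varnothing$. Form the three-dimensional $\ell^2$-product
$$\Pi=T'\times\Sigma\times[0,H].$$
Glue its *axis* $\{(o',\varnothing)\}\times[0,H]$ to $[q,c]$, with $q$ at level $0$. For each word $\rho$ of length $j$, glue a copy $G_\rho$ of $G$ along $T'\times\{\rho\}\times\{H\}$. By Lemma 1.3, the result is a polyhedral Hadamard space $Y$.

Define $\eta:Y\to\mathbb R$ by $\eta(x)=\langle x-q,(-\sin\mu,\cos\mu)\rangle$ on $D$, by the last coordinate on $\Pi$, and by $\eta=H$ on each $G_\rho$. These definitions agree on the gluing sets, so $\eta$ is $1$-Lipschitz.

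*Step 2: the new segments.* Fix words $\rho$ and $\sigma'$ of lengths $j$ and $m'$. Let $a=(b'_{\sigma'},\rho,H)$, and let $e\in G_\rho$ be the copy of $e_{\sigma'}$. We claim that
$$L=[b^+,q]\cup[q,a]\cup[a,e]\tag{3.3}$$
is a segment.

We have $d(q,a)=\sqrt{v^2+H^2}=v/\sin\mu$. The point $x$ of the axis at level $s$ satisfies
$$d(b^+,x)\ge d(b^+,q)+s\cos\mu,\qquad d(x,a)=\sqrt{v^2+(H-s)^2}\ge d(q,a)-s\cos\mu .$$
Every path from $b^+$ to $a$ meets the axis, so $q\in[b^+,a]$.

Next let $z=(z',\rho,H)$ with $z'\in T'$. Then $d(q,z)=\sqrt{H^2+j^2+d^2(o',z')}$. On $[0,w']$, the derivative of $s\mapsto\sqrt{H^2+j^2+s^2}$ lies between $0$ and $\sin\mu$. Hence
$$d(q,z)\ge d(q,a)-d(a,z)\sin\mu .$$
Adding Lemma 3.3(i), we obtain $d(q,z)+d(z,e)\ge d(q,a)+2h'$. Every path from $q$ to $e$ contains such a point $z$, so $a\in[q,e]$.

The claim follows from Lemma 1.2(iv). The length of $L$ is
$$h-H\cos\mu+v/\sin\mu+2h'=h+v\sin\mu+2h'.$$
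The segment $L$ is disjoint from $[b,c]$. Moreover,
$$\eta\text{ increases at rate }\cos\mu\text{ along }[b^+,a],\qquad\eta=H\text{ on }[a,e].\tag{3.4}$$

*Step 3: convex sets that cross the block.* For $p\in[b,c]$, put
$$U(p)=\{y\in Y:\ \eta(y)\ge\eta(p)\}.$$
Its parts in $D$ and $\Pi$ are convex. Their union is convex by Lemma 3.2, applied along the axis with angle $0$. This union contains the gluing sets of all the $G_\rho$, so $U(p)$ is convex. It contains $[p,c]$. By (3.4), it has tilt at most $\mu$ along every segment (3.3).

We also have
$$d(y,z)\ge d(y,p)+d(p,z)\sin\mu,\qquad y\in U(p),\ z\in[b,p].\tag{3.5}$$
To see this, suppose first that $p\ne c$ and $y,z\ne p$. A neighbourhood of $p$ in $Y$ lies in $D$, so $[p,y]$ starts in $D\cap U(p)$. Thus $\angle_p(y,z)\ge\pi/2+\mu$, and Lemma 1.2(iii) gives (3.5). The cases $y=p$ and $z=p$ are clear. The case $p=c$ follows by letting $p\to c$, since $U(c)\subset U(p)$.

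*Step 4: the new frame.* For each $\sigma$ of length $m$, glue a copy $Y_\sigma$ of $Y$ to $F$, identifying $[b,c]$ with $[b_\sigma,c_\sigma]$. To the word $\sigma\rho\sigma'$ we assign the segment (3.3) in $Y_\sigma$.

Let $T^+$ be the union of $T$ and the copies of $[b,b^+]$. This is a finite tree, and it is convex by F1 and Lemma 3.2 with angle $0$. Each copy of $b^+$ is at distance $w+v\cos\mu$ from $o$. At that point the segments (3.3) make a right angle with $T^+$. Hence F1 holds for the new frame.

The new convex sets are of three kinds.

(a) Let $1\le|\tau|\le m$. For each $\sigma\succeq\tau$, write $A_\tau\cap L_\sigma=[p,c_\sigma]$, and adjoin the set $U(p)\subset Y_\sigma$ to $A_\tau$. By F2, (3.5) and Lemma 3.2, the enlarged sets are convex and satisfy F3. Near a segment (3.3) in $Y_\sigma$, the enlarged set coincides with $U(p)$. Thus F2 holds.

(b) To a word $\sigma\nu$ with $1\le|\nu|\le j$, assign the convex set
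$$\big(T'\times\Sigma_\nu\times\{H\}\big)\cup\bigcup_{\rho\succeq\nu}G_\rho\subset Y_\sigma ,$$
where $\Sigma_\nu$ is the subtree spanned by $\nu$ and its descendants. Condition F3 follows by projecting onto $\Pi$, since sibling subtrees are at distance $2$. Condition F2 follows from (3.4), because $\eta=H$ on this set and the set contains the relevant segments $[a,e]$.

(c) To a word $\sigma\rho\tau'$ with $1\le|\tau'|\le m'$, assign the copy of $B_{\tau'}$ in $G_\rho\subset Y_\sigma$. Condition F3 is Lemma 3.3(iii). If the relevant segment (3.3) enters this set after $a$, then F2 follows from Lemma 3.3(ii). If it enters at $a$, then F2 follows from (3.4). $\square$

**Lemma 3.5.** *Put $r_k=\sqrt{(k+1)/2}$. For every integer $k\ge1$ and every $0<\theta\le1/10$, there is a frame of type $(m,w,h,\mu)$ with*
$$\mu\le2\theta,\qquad h\le6\theta w,\qquad w\ge k,\qquad r_kw\le m\le\theta^{1-4^k}.$$

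*Proof.* We argue by induction on $k$. We first choose a frame of type $(m',w',h',\mu')$ and an integer $j$ such that $v=\sqrt{w'^2+j^2}$ satisfies
$$j+m'\ge r_kv,\qquad\mu'\le2\theta^4,\qquad h'\le6\theta^4v.\tag{3.6}$$
For $k=1$, take the type $(0,0,\theta^4,\theta^4)$ and $j=1$.

For $k\ge2$, take the frame given for $k-1$ and $\theta^4$. Put $r=r_{k-1}$ and $j=\lfloor w'/r\rfloor$. Since $w'\ge k-1\ge r$, we have $j\ge1$, and $x=j/w'$ satisfies $1/2\le rx\le1$. Hence
$$\frac{(j+m')^2}{v^2}\ge\frac{(r+x)^2}{1+x^2}=r^2+1-\frac{(1-rx)^2}{1+x^2}\ge r^2+\frac34>r_k^2,$$
and (3.6) holds.

Now start from a frame of type $(0,0,v/\sin\theta,\theta)$. Apply Lemma 3.4 a total of $N=\lceil\theta^{-2}\rceil$ times, always with the chosen second frame and the same $j$. The tilt parameter never exceeds $\theta+2N\theta^4\le2\theta$. The condition $h\ge v/\sin\mu$ persists, because both $h$ and $\mu$ increase.

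The final frame has $m=N(j+m')$ and $0.9Nv\le w\le Nv$. Moreover,
$$h\le v/\sin\theta+N(2\theta v+2h')\le5\theta Nv\le6\theta w .$$
By (3.6) we have $m\ge r_kw$, and also $w\ge90v\ge k$.

Finally, $m=N\le\theta^{-3}$ if $k=1$. If $k\ge2$, then $j\le w'\le m'$, and so $m\le2Nm'\le\theta^{-3}\theta^{4-4^k}=\theta^{1-4^k}$. $\square$

In the following theorem a tracking method may know the distribution of the sets. It may also use randomness that is independent of them.

**Theorem 3.6.** *There is a compact Hadamard space $X$ of dimension three with the following properties.*

*i) There is a random sequence $C_1\supset C_2\supset\cdots$ of closed convex sets with a common point such that every tracking method satisfies*
$$\sum_{t=1}^\infty d(x_{t-1},x_t)=\infty\quad\text{almost surely}.$$

*ii) For every $m\ge10^4$ there are $x_0\in X$, $\rho>0$ and a random decreasing sequence of $m$ nonempty closed convex sets such that $\mathrm{OPT}_m\le\rho$, while every tracking method satisfies*
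$$\mathbb E\sum_{t=1}^m d(x_{t-1},x_t)\ge\tfrac1{12}\,\rho\,\sqrt{\log\log m}.$$

*In particular, $X$ has no competitive tracking method.*

*Proof.* By a *configuration of depth $m$* we mean a compact Hadamard space with a root $o$ and points $c_\sigma$, $|\sigma|=m$. Its *radius* is the maximum of $d(o,\cdot)$. Let $C_\tau$ be the closed convex hull of $\{c_\sigma:\sigma\succeq\tau\}$. We say that the configuration has *gaps* $\gamma_1,\dots,\gamma_m>0$ if
$$d(C_{\tau0},C_{\tau1})\ge2\gamma_{|\tau|+1},\qquad0\le|\tau|<m.\tag{3.7}$$

Two configurations can be *grafted* by gluing a copy of the second, at its root, to each point $c_\sigma$ of the first. The depths add, and the radius is at most the sum of the radii. The two lists of gaps are concatenated. Indeed, an old set $C_\tau$ together with the copies attached for $\sigma\succeq\tau$ is convex, and its projection onto the first space is $C_\tau$.

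Given $m\ge10^4$, let $k$ be the largest integer with $10^{4^k}\le m$. Then $\log\log m\le4k$. Lemma 3.5 with $\theta=1/10$ gives a frame of some type $(m_0,w,h,\mu)$ with $m_0\le m$.

Its closed ball of radius $w+h$ about $o$ contains all the points $c_\sigma$, and $w+h\le2w\le3m_0/\sqrt k$. Since $C_\tau\subset A_\tau$, this ball is a configuration with all gaps equal to $1$. Graft $\lceil m/m_0\rceil$ generations of it, and keep one marked point extending each word of length $m$. We obtain a configuration $Y_m$ of depth $m$, with unit gaps and radius at most
$$6m/\sqrt k\le12m/\sqrt{\log\log m}.$$

Choose $\rho_m>0$ with $\sum\rho_m<\infty$ and $\sum\rho_m\sqrt{\log\log m}=\infty$. This is possible because $\log\log m$ is unbounded. Rescale $Y_m$ so that all its gaps equal
$$\gamma^{(m)}=\frac{\rho_m\sqrt{\log\log m}}{12m}.\tag{3.8}$$
Its radius is then at most $\rho_m$. Graft the rescaled spaces $Y_m$, $m\ge10^4$, one after another, and let $X$ be the completion of their increasing union.

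The space $X$ is an Hadamard space, by [5, Corollary II.3.11]. It is compact, because each stage adds finitely many compact pieces and $\sum\rho_m<\infty$.

The points added by completion are the limits of marked points along infinite binary words. By (3.7), distinct words have distinct limits, so these limits form a Cantor set. The rest of $X$ is covered by countably many compact Euclidean convex sets of dimension at most three. Hence $\dim X\le3$ by the countable closed sum theorem [8]. Since $X$ contains a Euclidean three-dimensional cube, $\dim X=3$.

To prove (ii), take a copy of the rescaled $Y_m$, which is convex in $X$, and let $x_0$ be its root. Choose $\sigma\in\{0,1\}^m$ uniformly at random, and reveal the sets $C_\tau$ for the successive prefixes $\tau$ of $\sigma$. They all contain $c_\sigma$, so $\mathrm{OPT}_m\le\rho_m$. By (3.7), the distances from $x_{t-1}$ to the two possible next sets add up to at least $2\gamma^{(m)}$. The expected length is therefore at least $m\gamma^{(m)}$.

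To prove (i), let $C_\tau$ be the closed convex hull of the limit points whose words begin with $\tau$. The argument for grafting shows that (3.7) holds at every depth. By (3.8), the gaps satisfy $\sum_t\gamma_t=\infty$. Reveal these sets along a uniformly random infinite word. They all contain the limit point of that word.

Put $\xi_t=1$ if the $t$-th set is the one of the two candidates that is farther from $x_{t-1}$, with ties resolved by a fixed rule, and put $\xi_t=0$ otherwise. The $\xi_t$ are independent fair bits, and $d(x_{t-1},x_t)\ge\gamma_t\xi_t$. The series $\sum\gamma_t\xi_t$ and $\sum\gamma_t(1-\xi_t)$ have the same distribution, and at least one of them diverges. By Kolmogorov's zero–one law, the first diverges almost surely. $\square$

*Remark 3.7.* In $\mathbb R^n$, the Steiner point $s(A)\in A$ and a multiple $\omega$ of the mean width satisfy
$$d(s(A),s(B))\le\omega(A)-\omega(B)$$
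for all nonempty compact convex sets $B\subset A$; see [6]. In the space of Theorem 3.6, no selector $s$ and no bounded function $\omega$ satisfy this inequality. Otherwise the method $x_t=s(C_t)$ would have finite length along every decreasing sequence.

## 4. APPLICATION TO QUASI-EQUILIBRIUM PROBLEMS

We return to $\mathrm{QEP}(f,K)$. Freezing the constraint at $x\in C$ gives an ordinary equilibrium problem, with solution set
$$S(x)=\{z\in K(x):\ f(z,y)\ge0\ \text{ for all } y\in K(x)\}.$$
A point $x$ solves (1.1) exactly when $x\in S(x)$, so we use $d(x,S(x))$ as the residual. Consider the following conditions.

A1: $S(x)$ is closed and convex for every $x\in C$.

A2: Some point $x^*$ belongs to $S(x)$ for every $x\in C$.

A3: If $y_k\to y$ in $C$ and $d(y_k,S(y_k))\to0$, then $y\in S(y)$.

Condition A2 differs from the solvability assumption of [13]. It is of the kind used for projection methods in [16]. Condition A3 holds whenever the graph of $S$ is closed.

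**Theorem 4.1.** *Let $\dim X\le2$, and suppose that A1 and A2 hold. Starting from $x_0\in C$, run (2.1)–(2.3) with $C_t=S(x_{t-1})$. With the constant $\Gamma$ of Theorem 2.5,*
$$\sum_{t=1}^\infty d(x_{t-1},x_t)\le\Gamma\,d(x_0,x^*),\qquad\min_{0\le t<m}d(x_t,S(x_t))\le\frac{\Gamma\,d(x_0,x^*)}{m}\quad(m\ge1).$$
*The sequence $\{x_t\}$ converges strongly. If A3 also holds, its limit solves $\mathrm{QEP}(f,K)$.*

*Proof.* Theorem 2.5 holds for every sequence of sets, including the one generated here. By A2, $\mathrm{OPT}_m\le d(x_0,x^*)$ for all $m$, which gives the first inequality. The second follows because $d(x_t,S(x_t))\le d(x_t,x_{t+1})$. Finite length implies that $\{x_t\}$ converges and that the residuals tend to zero. The last assertion follows from A3. $\square$

The theorem counts frozen subproblems. We make no claim about the cost of computing (2.2) and (2.3).

For the lower bound we take $f=0$, so that $S=K$. A deterministic *evaluation method* starts at a given $x_0$ and chooses each $x_t\in X$ as an arbitrary function of $x_0$ and the sets $K(x_0),\dots,K(x_{t-1})$. Its iterates need not belong to any of these sets.

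**Theorem 4.2.** *Let $C=X$ be the space of Theorem 3.6, let $f=0$, and let $m\ge10^4$. There is a point $x_0\in X$ such that, for every deterministic evaluation method, some mapping $K$ satisfying A1–A3 has a unique fixed point $x^*\ne x_0$ and*
$$\min_{0\le t<m}d(x_t,K(x_t))\ge\frac{\sqrt{\log\log m}}{12m}\,d(x_0,x^*).$$

*Proof.* Use a copy of the rescaled configuration $Y_m$, with its root $x_0$, its sets $C_\tau$ and its gap $\gamma=\gamma^{(m)}$. For $\sigma\in\{0,1\}^m$, define $K_\sigma(x)=C_\tau$, where $\tau$ is the shortest nonempty prefix of $\sigma$ with $d(x,C_\tau)\ge\gamma$. If there is no such prefix, put $K_\sigma(x)=\{c_\sigma\}$.

Every value of $K_\sigma$ is closed and convex and contains $c_\sigma$. If $d(x,K_\sigma(x))<\gamma$, then $K_\sigma(x)=\{c_\sigma\}$. Hence A1–A3 hold, and $x^*=c_\sigma$ is the only fixed point.

We choose $\sigma$ while running the method. When $x_t$ is produced, we have fixed a word $\tau$ of length $t$. By (3.7), we can append a letter $i$ with $d(x_t,C_{\tau i})\ge\gamma$. The set $K_\sigma(x_t)$ is then the same for all $\sigma\succeq\tau i$, and we return it to the method.

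After $m$ steps, the word $\sigma$ is determined and all the answers agree with $K_\sigma$. All $m$ residuals are at least $\gamma$, and in particular $x_0\neq c_\sigma$. Since $d(x_0,c_\sigma)\le\rho_m$, the result follows from (3.8). $\square$

We end with an example showing that the order $1/m$ in Theorem 4.1 is optimal, and that projecting onto the current constraint set does not achieve it.

**EXAMPLE 4.3.** The binary tree of depth $m$ with unit edges is a configuration of radius $m$ with unit gaps. The proof of Theorem 4.2 shows that no deterministic evaluation method on this tree can guarantee a best residual below $d(x_0,x^*)/m$ among its first $m$ iterates.

Next let $m\ge2$, and take two lines through the origin of $\mathbb R^2$ at the angle $\alpha=m^{-1/2}$. Let $f=0$, and let $K(x)$ be the line that is farther from $x$, with a fixed choice in case of a tie. Since $d(x,K(x))\ge|x|\sin(\alpha/2)$, conditions A1–A3 hold with $x^*=0$. Start from a unit vector $x_0$ on one of the lines, and put $x_{t+1}=P_{K(x_t)}x_t$. Then
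$$d(x_t,K(x_t))=\sin\alpha\,\cos^t\alpha\ge\frac1{4\sqrt m},\qquad0\le t<m .$$
On the same problem, the method of Theorem 4.1 has best residual at most $\Gamma/m$.
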